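# Learnable Obfuscation Exists: Data Encodings That Reveal Only Labels and Predictions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learnable obfuscation encodes samples one at a time under a secret key, so that a server without the key can still learn to classify them. Xiao, Suh and Devadas proved that no such encoding is secure against chosen-plaintext attacks, and they bounded the leakage of several noisy heuristics. Whether learnability can coexist with any cryptographic guarantee was left open.

We show that it can. Assuming subexponentially secure indistinguishability obfuscation and injective one-way functions, we compile every efficient statistical query algorithm for binary classification into a learnable obfuscation with arbitrarily small loss of accuracy. The encoder is stateless and knows neither the labels nor the data distribution. One key serves any polynomial number of samples. For every distribution, and all but a $\delta$ fraction of keys, the server's view can be simulated from two bits per sample: the label and the prediction of one fixed hypothesis. The simulation holds jointly with any $\ell$ bits of information about the plaintexts, and all costs are polynomial in $\ell$ and $1/\delta$. We also prove that this guarantee must be computational, and that it forces the sample complexity to grow with both $\ell$ and $1/\delta$.

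## CCS CONCEPTS

• **Security and privacy** → Cryptography; Privacy-preserving protocols.

## KEYWORDS

learnable obfuscation; instance encoding; functional encryption; statistical queries; replicability; list recovery.

## 1 INTRODUCTION

Training is often delegated to a party that should not see the training data. Homomorphic encryption allows this by keeping everything encrypted, including the model's answers. *Learnable obfuscation* asks for more from the encoded data. The owner replaces each feature vector $x$ by a keyed encoding $T(x,\theta)$, and the server must be able to learn, test and use a classifier on these encodings by itself.

The best-known proposals, InstaHide [13] and NeuraCrypt [23], were broken [5, 6]. Xiao, Suh and Devadas [22] then formalized the problem. They observed that the server can measure its own accuracy, which rules out chosen-plaintext security. They therefore turned to information-theoretic bounds for masking, mixing and permutation combined with noise. Other bounds limit the reconstruction error of particular encoders [14, 19]. All of these permit leakage far beyond the label. The "ideal" encoder of [23] does reveal only labels, but Carlini et al. [6] showed that any implementation of it must already know the concept. Encoding data so that it serves only the designated task is posed as an open challenge in [9].

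The difficulty is that the encoder does not know which task will be designated. The same encodings must support every concept the learner can handle, and together these concepts usually determine $x$. This leads to our question. *Can an encoding support every task, yet reveal only the one whose labels the server holds?*

Our contributions are as follows.

(1) We answer the question positively (Theorem 2). Every efficient statistical query algorithm has a learnable obfuscation that reveals only the labels and the predictions of one hypothesis. A server that has learned can always compute its own predictions, so little less could be revealed. The data distribution is arbitrary, may have noisy labels, and may be known to the adversary. The proof uses no idealized model. To our knowledge, this is the first learnable obfuscation with such a guarantee.

(2) We show that three qualifications in this guarantee are necessary (Theorem 1). Security must be computational, side information must be bounded in terms of the sample complexity, and the probability of a bad key cannot be negligible.

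(3) We develop two tools. One is a learner whose output does not change when an adversary remixes the two classes (Lemma 1). The other derives simulation security for statistical computations from the indistinguishability security of functional encryption (Lemma 4).

This is a feasibility result. The server trains by evaluating a cryptographic circuit, which the definition in [22] permits. The polynomial costs are far from practical, and we claim no saving in the owner's computation.

## 2 PRELIMINARIES AND RELATED WORKS

Throughout, $\lambda$ is the security parameter. All dimensions, running times and inverse accuracy parameters are polynomially bounded in $\lambda$. We write $\approx_c$ for indistinguishability by polynomial-size circuits.

### 2.1 Statistical Query Learning

A *task* is a distribution $P$ of pairs $(x,y)\in\{0,1\}^d\times\{0,1\}$. As in [22], we take the labels to be balanced. Let $P_b$ be the law of $x$ given $y=b$. For $\phi:\{0,1\}^d\to[0,1]$ and $s\in\mathbb R$, put

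$$\phi[s]=(1-s)\,\mathbb E_{P_0}\phi+s\,\mathbb E_{P_1}\phi,\qquad \Delta_\phi=\phi[1]-\phi[0].$$

A Boolean hypothesis $g$ has error $\mathrm{err}(g)=(1-\Delta_g)/2$. We also allow the hypothesis $\bot$, which always abstains, and set $\Delta_\bot=0$.

**Definition 1 (Statistical Query Algorithm [18]).** *An SQ algorithm $\mathsf A$ adaptively asks $q$ queries $(\phi,b)$, where $\phi$ is a circuit and $b\in\{0,1\}$, and outputs a Boolean circuit. An answer is valid if it lies within a tolerance $\tau\le1$ of $\phi[b]$. We write $\mathrm{err}_{\mathsf A}(P)$ for the largest error of the output over all sequences of valid answers.*

We assume that $\mathsf A$ is deterministic and runs in polynomial time on all answers, valid or not. The coins of a randomized algorithm can be placed in the key, with its failure probability added to $\delta$. The model includes learning halfspaces [1] and gradient descent with bounded, approximately evaluated gradients.

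### 2.2 Cryptographic Tools

**Assumption 1.** *(a) Secret-key multi-input functional encryption [10] exists for circuits of polynomial arity, with selective indistinguishability security for one function key and an unbounded number of messages.*

*(b) There are an efficient injective function $f$ and a constant $c_0\in(0,1]$ such that polynomial-size circuits invert $f$ on a uniform $\kappa$-bit input with probability at most $2^{-\kappa^{c_0}}$, for all large $\kappa$.*

Part (a) follows from subexponentially secure indistinguishability obfuscation and injective one-way functions [11]. We use it in the following form.

**Fact 1 (Sealing).** *Fix polynomial bounds on the arity $k$, circuit size and record length. Under a secret key, one can seal a circuit $F$ as $[F]$, and separately seal each record $u$ as $[u]$. Anyone can then evaluate $F$ on any $k$ sealed records. For every polynomial $N$, if*

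$$F(u_{i_1},\dots,u_{i_k})=F'(u'_{i_1},\dots,u'_{i_k})\quad\text{for all }i_1,\dots,i_k\le N,$$

*then $([F],[u_1],\dots,[u_N])\approx_c([F'],[u'_1],\dots,[u'_N])$.*

To obtain this, let $[F]$ consist of a function key for the universal circuit and an encryption of $F$ in one slot. Let $[u]$ consist of encryptions of $u$ in each of $k$ further slots.

**Fact 2 (One-Token Encryption, after Sahai and Seyalioglu [21]).** *There are a keyed deterministic map $\mathsf{tok}(g)$ on $\kappa$-bit circuit descriptions and a keyed randomized map $E(x)$ with the following properties. From $\mathsf{tok}(g)$ and $E(x)$, anyone can compute $g(x)\oplus e$, where $e$ is a uniform bit of the key. For any fixed $g,x_1,\dots,x_N$, the tuple $(\mathsf{tok}(g),E(x_1),\dots,E(x_N))$ can be simulated, up to $\approx_c$, from the bits $g(x_i)\oplus e$.*

Here the key holds $e$, a pad $\omega$ and encryption keys $k_{j,b}$. The token is $g\oplus\omega$ together with the keys selected by its bits. The ciphertext $E(x)$ garbles the circuit $v\mapsto(v\oplus\omega)(x)\oplus e$ and encrypts input label $(j,b)$ under $k_{j,b}$. To simulate, replace the unopened labels by zeros and run the garbling simulator. Only one-way functions are needed.

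### 2.3 Reed–Solomon Codes

Let $\mathbb F$ be a field of size $B\ge2\kappa$. For $p\in\{0,1\}^\kappa$, let $C_p:\mathbb F\to\mathbb F$ be the polynomial with coefficient vector $p$. Distinct codewords agree at fewer than $\kappa$ points, and $B/4$ errors can be corrected efficiently.

**Fact 3 (List Recovery [12]).** *Given sets $\mathcal L_\alpha\subseteq\mathbb F$ of size at most $L$, one for each $\alpha\in\mathbb F$, one can list in time $\mathrm{poly}(B)$ all $p$ such that $C_p(\alpha)\in\mathcal L_\alpha$ for more than $2\sqrt{\kappa LB}$ values of $\alpha$.*

## 3 PREDICTION-ONLY LEARNABLE OBFUSCATION

### 3.1 Definition

A scheme has a key generator, a randomized encoder $T(x,\theta)$ and a learner $\mathsf{Alg}$, all efficient. The key $\theta$ is generated without any information about the task. It contains a *seed* $r$ and a public parameter $pp$, which may be attached to every encoding.

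**Definition 2 (Prediction-Only Learnable Obfuscation).** *A scheme is an $(m,\ell,\epsilon,\delta)$ prediction-only learnable obfuscation of $\mathsf A$ if there is an efficient simulator $\mathsf{Sim}$ for which the following holds. For every task $P$, the seed is "good" with probability at least $1-\delta$. Each good seed determines a hypothesis $g=g_{P,r}$ with $\mathrm{err}(g)\le\mathrm{err}_{\mathsf A}(P)+\epsilon$. Conditioned on any good seed:*

*(1) **Learnability.** Given $pp$ and $m$ independent samples $(T(x,\theta),y)$, except with negligible probability $\mathsf{Alg}$ outputs $\hat h$ with*

$$\Pr_{(x,y)\sim P}\big[\hat h(T(x,\theta))\ne y\big]\le\mathrm{err}_{\mathsf A}(P)+\epsilon.$$

*(2) **Privacy.** For every polynomial $N$ and every function $\mathsf{aux}$ with $\ell$-bit output, if $S=(x_i,y_i)_{i\le N}\sim P^N$, then*

$$\Big(\mathsf{aux}(S),\,(y_i)_i,\,pp,\,(T(x_i,\theta))_i\Big)\approx_c\Big(\mathsf{aux}(S),\,(y_i)_i,\,\mathsf{Sim}\big((y_i,g(x_i))_i\big)\Big).\tag{1}$$

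*The negligible bounds are uniform over $P$, $r$ and $\mathsf{aux}$.*

The number $N$ is chosen after the scheme and may greatly exceed $m$. Neither $P$ nor $\mathsf{aux}$ has to be efficient. The function $\mathsf{aux}$ captures both what the adversary already knows, such as some plaintexts and their positions, and what it hopes to infer. The simulator receives no description of $P$ or $g$, so the model is also hidden apart from its predictions.

Like Algorithm 1 of [22], our encoder uses fresh coins. If repeated features have negligible probability, the coins can be derived from $x$ by a pseudorandom function, which makes $T$ deterministic.

### 3.2 Intuition

The obvious attempt seals a circuit that trains on some records and predicts on another. However, the server chooses which records to submit and how to label them. It can bisect between two inputs with different outputs, and at the threshold it can test records one by one. What it learns lets it form new training sets and obtain new models. Our design prevents this in three ways.

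**Separate roles.** Each encoding is usable either for training or for prediction, so predictions cannot be fed back as labels.

**One hypothesis.** A server that knows only labels can only submit mixtures of $P_0$ and $P_1$. We make all informative pairs of mixtures yield the same hypothesis.

**One harmless threshold.** A token for $g$ is released when the submitted labels correlate with a very noisy version of $g(x)$. The server may learn these noisy values by probing. It could then pass the test using noise alone and go on to probe the learner. We therefore place the noise at positions that spell a codeword of $g$. Signal and noise then decode to the same hypothesis, and the server meets no second threshold.

### 3.3 A Construction

Let $\beta=1/\lceil3/\epsilon\rceil$. For two lists $S_0,S_1$ and a function $\phi$, let $\hat\phi_b$ be the mean of $\phi$ on $S_b$, and put $\hat\Delta_\phi=\hat\phi_1-\hat\phi_0$.

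**Lemma 1 (Mixture-Invariant Learning).** *There are $\zeta=1/\mathrm{poly}(q,1/\tau,1/\beta,1/\delta)$, an efficient deterministic algorithm $\mathsf{Learn}_r(S_0,S_1)$, and families $\Phi_r$ of at most $2(4/\tau)^q$ functions with values in $[0,1]$, such that the following holds. For every $P$, with probability at least $1-\delta$ over $r$, there is $g^*\in\Phi_r\cup\{\bot\}$ with*

$$|\Delta_{g^*}|\ge1-2\,\mathrm{err}_{\mathsf A}(P)-\beta.\tag{2}$$

*Moreover, whenever some $\pi_0,\pi_1\in[0,1]$ satisfy*

$$|\hat\phi_b-\phi[\pi_b]|\le\zeta\quad\text{for all }\phi\in\Phi_r,\ b\in\{0,1\},\tag{3}$$

*the output of $\mathsf{Learn}_r$ is $g^*$ or $\bot$, and it is $g^*$ if $|\hat\Delta_{g^*}|\ge\beta$.*

The proof is in Appendix A. The good seeds of our scheme are those given by this lemma. We choose the remaining parameters in the following order.

- Take $\kappa\ge(\ell+\lambda)^{1/c_0}$ large enough to describe every output of $\mathsf A$.
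- Put $K=\lceil64\lambda/\zeta^2\rceil$.
- Take the least $n$ with $8(4/\tau)^qe^{-n\zeta^2/2}+2^{\lambda+1}e^{-n\beta^2/K}\le2^{-\lambda}$.
- Put $L=4n+2$, let $B=|\mathbb F|$ be the least power of two above $64\kappa L$, and put $m=8nB/\beta$.

A *record* is a tuple $u=(\iota,\alpha,x,R)$. It has an identifier $\iota\in\{0,1\}^\lambda$, a bucket $\alpha\in\mathbb F$ and a noise table $R:\mathbb F\to\{0,\dots,K\}$. Its *score* under $g$ is

$$\psi_g(u)=g(x)+R(C_g(\alpha)).$$

A *block* for bucket $\alpha$ is a pair $(S_0,S_1)$ of lists of $n$ records each, all from that bucket and with distinct identifiers. The subscripts are the labels claimed by the server. The block *supports* $g$ if $|\hat\Delta_{\psi_g}|\ge2\beta$.

The circuit $F$ takes one block for every bucket. It outputs $\bot$ if its input is not of this form, and otherwise proceeds as follows.

1. **Vote.** If $|\hat\Delta_{R(a)}|\ge\beta$ in block $\alpha$ for some $a\in\mathbb F$, the block votes for the first such $a$. Otherwise it computes $g_\alpha=\mathsf{Learn}_r(S_0,S_1)$ and votes $C_{g_\alpha}(\alpha)$, or $\bot$ if $g_\alpha=\bot$.
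2. **Decode.** Find $g$ such that $C_g$ agrees with at least $3B/4$ votes. If there is none, output $\bot$.
3. **Release.** Output $\mathsf{tok}(g)$ if every block supports $g$, and $\bot$ otherwise.

The size bounds in Fact 1 are set to accommodate the circuits and records of Appendix D. They do not depend on $N$.

> **Algorithm 1** Prediction-Only Learnable Obfuscation
>
> **Phase 1 – Encoding.** The key consists of $r$ and the keys of Facts 1 and 2, with $pp=[F]$. To encode $x$, output $(\mathsf{predict},E(x))$ with probability $1-\beta$. Otherwise draw $\iota$ and $\alpha$ uniformly, draw the entries of $R$ independently from $\mathrm{Bin}(K,1/2)$, and output $(\mathsf{train},\alpha,[(\iota,\alpha,x,R)])$.
>
> **Phase 2 – Training.** For each bucket and label, the server takes the first $n$ training encodings, and it evaluates $F$ on them. If there are too few, or the result is $\bot$, its model is the constant $0$. Otherwise it keeps the token, together with the choice of output sign that best fits its labeled prediction encodings.
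>
> **Phase 3 – Inference.** On a prediction encoding, the model applies the token and the sign. On a training encoding, it outputs $0$. The owner can also read the plaintext hypothesis from the token.

## 4 BARRIERS TO STRONGER GUARANTEES

Definition 2 has three visible qualifications. All three are needed already for the SQ algorithm $\mathsf A_2$ on $\{0,1\}^2$ that estimates $\Delta$ for both coordinates, using tolerance $0.01$, and outputs the coordinate with the larger estimate.

**Theorem 1 (Barriers).** *Consider any $(m,\ell,\epsilon,\delta)$ prediction-only learnable obfuscation of $\mathsf A_2$ with $\epsilon,\delta\le1/20$. For large $\lambda$:*

*(a) $m\ge\ell$.*

*(b) If $\ell\ge2$, then $\delta\ge1/(10m+1)$.*

*(c) Even for $\ell=0$, relation (1) cannot hold with negligible statistical distance.*

The proof is in Appendix B. Part (a) adapts the relabeling attacks of [5]. Part (c) shows that no information-theoretic analysis, including the one in [22], can reach Definition 2.

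## 5 PRIVACY OF THE CONSTRUCTION

### 5.1 Possibility Result

**Theorem 2 (Main Result).** *Under Assumption 1, for every efficient SQ algorithm $\mathsf A$ and all polynomially bounded $\ell$, $1/\epsilon$ and $1/\delta$, Algorithm 1 is an $(m,\ell,\epsilon,\delta)$ prediction-only learnable obfuscation of $\mathsf A$. Its sample complexity and running times are polynomial in $\lambda,d,\ell,1/\epsilon,1/\delta,1/\tau$ and the running time of $\mathsf A$.*

The proof, in Appendix E, combines the three lemmas below.

### 5.2 Reduction to an Ideal Circuit

Fix $P$, a good seed and the token key. The *trace* of a record is $\chi=(\iota,\alpha,\psi_{g^*}(u))$. The *ideal circuit* $F^*$ reads only traces. It outputs $\mathsf{tok}(g^*)$ if the input is well formed and every block supports $g^*$, and otherwise outputs $\bot$.

Call a block *bad* if either of the following holds:

- its vote is neither $\bot$ nor $C_{g^*}(\alpha)$;
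- it supports $g^*$ and votes $\bot$.

When $g^*=\bot$, traces omit the score, $F^*$ always outputs $\bot$, and a block is bad if its vote is not $\bot$. In either case a polynomial-size circuit decides whether a block is bad.

**Lemma 2 (Agreement).** *$F$ and $F^*$ agree on every input that is ill formed or has fewer than $B/4$ bad blocks.*

Call a score $\psi$ *regular* if $|\psi-(K+1)/2|\le\zeta(K+1)/4$.

**Lemma 3 (Bad Blocks Are Rare).** *Each score is regular except with probability $2e^{-2\lambda}$. Condition on all labels and traces, with regular scores. Then each fixed choice of indices for a block yields a bad block with probability at most $2^{-\lambda}$.*

The proofs are in Appendix C. These lemmas do not yet let us apply Fact 1. Typically $F$ and $F^*$ differ on exponentially many index tuples, namely those that sort the records by another concept. The next lemma shows that an efficient adversary cannot exploit them.

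**Lemma 4 (Decoy Lemma).** *Let $u_i\sim\mu_i$ be polynomially many independent records. Suppose each $\mu_i$ fixes the trace $\chi_i$, the identifiers are distinct, and each fixed block is bad with probability at most $2^{-\lambda}$. Then, for every $\ell$-bit function $\mathsf{aux}$ of $u=(u_i)_i$,*

$$\big(\mathsf{aux}(u),[F],([u_i])_i\big)\approx_c\big(\mathsf{aux}(u),[F^*],([\chi_i])_i\big).$$

The proof is in Appendix D. It hides each record among decoys, at a position given by a secret codeword. Any input on which $F$ and $F^*$ differ reveals that codeword. The only property of the two circuits that it uses is Lemma 2.

### 5.3 Adversarial Inference

**Corollary 1 (Reconstruction and Membership).** *Let $\ell\ge d+1$, and let a polynomial-size adversary see $pp$ and $N$ labeled encodings from Algorithm 1.*

*(a) Fix an index $i$ and an efficient criterion $\rho$. Let $p_0$ be the best probability of finding $\hat x$ with $\rho(\hat x,x_i)=1$ from $P$ and $y_i$ alone. The adversary succeeds with probability at most*

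$$\min\{2p_0,\ p_0+\mathrm{err}_{\mathsf A}(P)+\epsilon\}+\delta+\mathrm{negl}(\lambda).$$

*(b) The adversary distinguishes a uniformly chosen member of $S$ from a fresh sample with advantage at most $1/\sqrt N+\delta+\mathrm{negl}(\lambda)$.*

The proof is in Appendix F. Neither bound grows with the dimension or with the amount of data released. Both hold when $P$ is uniform on a pool known to the adversary.

## 6 ADDITIONAL RELATED WORK

**Learning on Ciphertexts:** Order-revealing and function-revealing encryption have been used to build classes that are learnable on ciphertexts but hard to learn privately [3, 4]. There the revealed relation, such as the entire order of the data, is public. Standard security for multi-input functional encryption likewise protects nothing that the outputs on all index tuples determine. For a learning circuit, those outputs can determine the plaintexts.

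**Obfuscation and Codes:** Hiding a polynomial among chaff is the idea of the fuzzy vault [17]. Ishai et al. [16] combine codes with indistinguishability obfuscation to hide a noisy threshold test in computational wiretap coding. This is the closest precedent we know for Lemma 4, which must also handle an adversary that selects its inputs from an unbounded pool. Our bit-by-bit inversion follows Boyle, Chung and Pass [2]. Protecting short functions of a random plaintext is in the spirit of entropic security [7].

**Stable Learning:** Random rounding makes SQ algorithms replicable under a fixed distribution [15]. Mixing the two classes is known to preserve the ranking of hypotheses by balanced error [20]. Lemma 1 uses both ideas to obtain one identical output across all mixtures. Binomial noise as a privacy mechanism is due to [8].

## 7 CONCLUSION

Under Assumption 1, learnability and cryptographic privacy are compatible. For independently sampled data, one task-independent encoding can support an arbitrary SQ learner while revealing only labels and predictions. The main questions left open are whether lighter cryptography suffices for useful classes, and whether the result extends beyond SQ algorithms, to many classes, or to several labelings of the same encodings.

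## A PROOF OF LEMMA 1

The learner sees two unknown points on the line through $P_0$ and $P_1$. We define $g^*$ in a way that does not depend on how this line is parametrized. Below, $|W|$ denotes the area of a planar set $W$. Put

$$c=\frac{12q}{\tau},\qquad\gamma=\frac{\delta}{4c},\qquad v_0=\gamma^2\beta^2,\qquad H=\frac8\beta,\qquad Q=[-H-1,H+1]^2,$$

$$M=\frac{2|Q|}{v_0},\qquad\xi=\frac{\delta v_0}{16M^2},\qquad\eta=\Big\lceil\frac{4c|Q|}{\delta\xi}\Big\rceil^{-1},\qquad\zeta=\frac{\eta}{16H^2}.$$

**The seed.** The seed has the following independent, uniformly distributed parts:

- offsets $o_1,\dots,o_q\in[0,\tau/2)$ and $o\in[0,1]$;
- a threshold $v\in[v_0,2v_0]$;
- a hash function assigning pairwise independent uniform weights $w_g\in[1,1+\beta]$ to circuit descriptions.

Using polynomially many bits of precision changes the probabilities below by exponentially small amounts, which the slack in our bounds absorbs.

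**Rounded executions.** For $s=(s_0,s_1)\in\mathbb R^2$, run $\mathsf A$ as follows. Answer its $j$-th query $(\phi,b)$ by clipping $\phi[s_b]$ to $[0,1]$ and rounding down to the grid $o_j+(\tau/2)\mathbb Z$. Let $g$ be the output. Define $A(s)=g$ if both $g[s_0]$ and $g[s_1]$ lie in $[-o,1+o]$, and $A(s)=\bot$ otherwise.

Let $\Phi_r$ contain all queries and outputs that arise from any sequence of rounded answers. Each answer has at most $4/\tau$ possible values, which gives the stated size.

Call $s$ *$a$-stable* if every clipped value in this execution is more than $a$ from its grid, and both $g[s_b]$ are more than $a$ from $-o$ and $1+o$. In that case, perturbing all values by at most $a$ leaves the execution unchanged. Each offset is independent of the value compared with it, so

$$\Pr[s\text{ is not }a\text{-stable}]\le4qa/\tau+8a\le ca.$$

**The hypothesis $g^*$.** For a circuit $g$, let

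$$W_g=\{s:A(s)=g\},\qquad\mathrm{vol}(g)=\Delta_g^2\,|W_g|.$$

We use these only when $|\Delta_g|\ge\beta/4$. Then $W_g\subseteq Q$, because $|s_b\Delta_g|=|g[s_b]-g[0]|\le2$ on $W_g$. The sets $W_g$ are disjoint. Hence

$$\mathcal H=\{g:|\Delta_g|\ge\beta/4,\ \mathrm{vol}(g)\ge v_0/2\}$$

has at most $M$ elements, and it depends only on $P$ and the offsets. Call $g\in\mathcal H$ *admissible* if $\mathrm{vol}(g)\ge v$. Let $g^*$ maximize $w_g|\Delta_g|$ among admissible $g$, with $g^*=\bot$ if there are none.

The seed is good if the following four events hold.

- **(G1)** The points of $Q$ that are not $\eta$-stable have area at most $\xi$. By Markov's inequality, this fails with probability at most $c\eta|Q|/\xi\le\delta/4$.
- **(G2)** The point $(0,1)$ is $\gamma$-stable. This fails with probability at most $\delta/4$.
- **(G3)** Every $g\in\mathcal H$ has $|\mathrm{vol}(g)-v|>2\xi$. This fails with probability at most $4M\xi/v_0=\delta/(4M)$.
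- **(G4)** The numbers $w_g|\Delta_g|$, for $g\in\mathcal H$, are more than $\xi$ apart. They are pairwise independent and uniform on intervals of length at least $\beta^2/4$. So this fails with probability at most $4M^2\xi/\beta^2=\delta\gamma^2/4$.

The total failure probability is below $\delta$.

To prove (2), we may assume its right side is positive. The execution at $(0,1)$ uses valid answers, so $g_0=A(0,1)$ has $\Delta_{g_0}\ge1-2\,\mathrm{err}_{\mathsf A}(P)>\beta$. By (G2), $W_{g_0}$ contains a square of side $2\gamma$. Thus $\mathrm{vol}(g_0)\ge4v_0$, and $g_0$ is admissible. It follows that $|\Delta_{g^*}|\ge\Delta_{g_0}/(1+\beta)\ge\Delta_{g_0}-\beta$.

**The algorithm.** Tile $[-H,H]^2$ with squares of side $\eta$. At each center $t$, perform the rounded execution, including its final test, with $(1-t_b)\hat\phi_0+t_b\hat\phi_1$ in place of $\phi[s_b]$. Let $\hat W_g$ be the union of the squares that return $g$. Call $g$ a *candidate* if

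$$|\hat\Delta_g|\ge\beta/2\quad\text{and}\quad\hat\Delta_g^2\,|\hat W_g|\ge v.$$

$\mathsf{Learn}_r$ selects the candidate maximizing $w_g|\hat\Delta_g|$ and outputs it if $|\hat\Delta_g|\ge\beta$. In all other cases it outputs $\bot$.

**Analysis.** Assume (3) and put $\sigma=\pi_1-\pi_0$. Then $|\hat\Delta_g-\sigma\Delta_g|\le2\zeta$ on $\Phi_r$. If no hypothesis in $\Phi_r$ has $|\hat\Delta_g|\ge\beta/2$, the output is $\bot$ and there is nothing to prove. Otherwise consider any such $g$. It has $|\sigma\Delta_g|\ge\beta/4$, so both $|\sigma|$ and $|\Delta_g|$ are at least $\beta/4$.

Define $s(t)$ by $s_b=\pi_0+\sigma t_b$. This maps $[-H,H]^2$ into $Q$. Let $W'_g=\{t:A(s(t))=g\}$. Then

$$\mathrm{vol}(g)=(\sigma\Delta_g)^2\,|W'_g|.$$

Also $W'_g\subseteq[-H,H]^2$, since $|t_b\sigma\Delta_g|=|g[s_b]-g[\pi_0]|\le2$ there.

For any $t$ in a square, the values used at the center of the square differ from those of the execution $A(s(t))$ by at most $(2H+1)\zeta+\eta/2\le\eta$. The two executions therefore agree whenever $s(t)$ is $\eta$-stable. By (G1), the areas of $\hat W_g$ and $W'_g$ differ by at most $\xi/\sigma^2$. Consequently,

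$$\big|\hat\Delta_g^2\,|\hat W_g|-\mathrm{vol}(g)\big|\le4\zeta\cdot4H^2+\xi\le2\xi.$$

If $g\in\mathcal H$, then (G3) puts both quantities on the same side of $v$. If $g\notin\mathcal H$, both are below $v_0/2+2\xi<v$. So the candidates are exactly the admissible $g$ with $|\hat\Delta_g|\ge\beta/2$.

For every admissible $g\ne g^*$, (G4) gives

$$w_{g^*}|\hat\Delta_{g^*}|-w_g|\hat\Delta_g|\ge|\sigma|\xi-8\zeta>0.\tag{4}$$

If $|\hat\Delta_{g^*}|\ge\beta$, then $g^*$ is a candidate, wins by (4), and is output. Suppose instead that some $g\ne g^*$ were output. Then (4) would give $|\hat\Delta_{g^*}|\ge\beta/(1+\beta)\ge\beta/2$. So $g^*$ would be a candidate and would beat $g$, a contradiction. ∎

## B PROOF OF THEOREM 1

For $j\in\{1,2\}$, let $U_j$ be the task with uniform $x$ and label $x^{(j)}$. For $b\in\{0,1\}$, let $V_b$ have uniform $y$ and $x=(y,b)$. Fix a seed that is good for all four tasks. On each task $\mathsf A_2$ has error zero and every atom has mass at least $1/4$. Hence the hypothesis $g$ equals the label on the support.

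**(a)** Suppose $\ell\ge m+1$. Under $U_1$, release $m+1$ samples and let $\mathsf{aux}$ list their second coordinates. Train on the first $m$ encodings using these coordinates as labels, and test on the last. By learnability under $U_2$, the prediction is correct with probability at least $0.95-\mathrm{negl}$. The simulated view is independent of $\mathsf{aux}$, so there the probability is $1/2$. This contradicts (1).

**(b)** Let $P^t$ have uniform $x$. Its label is $x^{(1)}$ with probability $0.9t$, is $x^{(2)}$ with probability $0.9(1-t)$, and is uniform otherwise. If $\delta<1/(10m+1)$, some seed is good for all $t\in\{0,1/(10m),\dots,1\}$. Fix that seed, let $g_t$ be the associated hypotheses, and put

$$f_t(x)=\Pr[\hat h(T(x,\theta))=1],$$

where $\hat h$ is trained on $m$ samples of $P^t$.

Apply (1) with $N=m+1$ and $\mathsf{aux}=x_{m+1}$. In the simulation, the last prediction is independent of $x_{m+1}$ given $y_{m+1}$ and $g_t(x_{m+1})$. Every pair $(x,y)$ has mass at least $1/80$. Hence $g_t(x)=g_t(x')$ implies that $|f_t(x)-f_t(x')|$ is negligible.

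The coordinate chosen by $\mathsf A_2$ has $\Delta\ge0.45-0.04$, so learnability gives $\Delta_{f_t}\ge0.3$. Thus $f_t$ takes two values at least $0.3$ apart. Together with the previous paragraph, this shows that $g_t(x)\ne g_t(x')$ implies $|f_t(x)-f_t(x')|\ge0.29$.

For adjacent $t,t'$, the training sets are within statistical distance $0.1$, so $|f_t-f_{t'}|\le0.1$ pointwise. Therefore $g_t$ and $g_{t'}$ induce the same partition of $\{0,1\}^2$. But accuracy forces $g_0=x^{(2)}$ and $g_1=x^{(1)}$, a contradiction.

**(c)** Return to the first seed. The simulator's input has the same law under $U_1$, $V_0$ and $V_1$. Statistical privacy would make the three real views negligibly close. They have polynomial length, so their entropies would differ negligibly.

Let $\theta$ have at most $k\ge1$ bits, and write $z=T(x,\theta)$. Put $h_P=\mathrm H(z,y\mid\theta)$ under task $P$, with entropy measured in bits. The view has entropy between $Nh_P$ and $Nh_P+k$. Conditioning $U_1$ on $x^{(2)}$ gives

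$$h_{U_1}=\tfrac12(h_{V_0}+h_{V_1})+\mathrm I(x^{(2)};z,y\mid\theta).$$

Given $\theta$, one can train on independent samples of $U_2$ and predict $x^{(2)}$ from $z$ with error at most $0.06$. By Fano's inequality, the last term exceeds $1/2$. For $N=4k$, the view under $U_1$ therefore has at least $k$ more bits of entropy than one of the other two views, a contradiction. ∎

## C PROOFS OF LEMMAS 2 AND 3

**Lemma 2.** Both circuits reject ill-formed inputs, so suppose fewer than $B/4$ blocks are bad. If $g^*=\bot$, fewer than $B/4$ votes differ from $\bot$, and decoding fails. Now let $g^*\ne\bot$.

Suppose every block supports $g^*$. Every block that is not bad then votes $C_{g^*}(\alpha)$. So $F$ decodes to $g^*$ and releases its token.

Conversely, suppose $F$ releases $\mathsf{tok}(g)$. More than $B/2$ of the votes agreeing with $C_g$ come from blocks that are not bad, and these votes agree with $C_{g^*}$. Since $\kappa\le B/2$, we get $g=g^*$. By step 3, every block supports $g^*$. ∎

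**Lemma 3.** An irregular score requires its binomial term to deviate from $K/2$ by more than $\zeta K/8$. By Hoeffding's inequality, this has probability at most $2e^{-2\lambda}$.

Now condition on all labels and traces. The records remain independent. The entries $R(a)$ with $a\ne C_{g^*}(\alpha)$ remain independent binomials; call these entries *unused*.

Given a label $y$ and a score $\psi$, the law of $x$ is $P_y$ reweighted by $\Pr[\mathrm{Bin}(K,1/2)=\psi-g^*(x)]$. The ratio of the two possible weights is

$$\frac{\psi}{K+1-\psi}=\frac{1+t}{1-t},\qquad t=\frac{2\psi}{K+1}-1,$$

and regularity gives $|t|\le\zeta/2$. Reweighting by $1\pm t$ moves a distribution by at most $|t|/(2(1-|t|))\le\zeta/2$ in total variation. If $g^*=\bot$, there is no reweighting and all entries are unused.

Fix a block, and let $\pi_b$ be the fraction of records in $S_b$ whose true label is $1$. The expectation of $\hat\phi_b$ is within $\zeta/2$ of $\phi[\pi_b]$. So (3) fails with probability at most $4|\Phi_r|e^{-n\zeta^2/2}$.

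For an unused $a$, the quantity $n\hat\Delta_{R(a)}$ is a sum of $2nK$ independent centered fair bits. Hence $|\hat\Delta_{R(a)}|\ge\beta$ with probability at most $2e^{-n\beta^2/K}$. We have $B\le2^\lambda$ for large $\lambda$. By the choice of $n$, except with probability $2^{-\lambda}$, condition (3) holds and no unused entry reaches the threshold.

On this event, a vote based on noise can only be $C_{g^*}(\alpha)$. If no entry reaches the threshold, Lemma 1 shows that the vote is $C_{g^*}(\alpha)$ or $\bot$. If in this latter case the block supports $g^*$, then

$$|\hat\Delta_{g^*}|\ge|\hat\Delta_{\psi_{g^*}}|-|\hat\Delta_{R(C_{g^*}(\alpha))}|>\beta,$$

so $\mathsf{Learn}_r$ returns $g^*$. When $g^*=\bot$, the vote on this event is $\bot$. In every case the block is not bad. ∎

## D PROOF OF LEMMA 4

**Decoys.** For every record $i$ and every $a\in\mathbb F$, draw $u_i^a\sim\mu_i$ independently. Draw $p\in\{0,1\}^\kappa$ uniformly, independently of this table, and set

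$$u_i(p)=u_i^{C_p(\alpha_i)},$$

where $\alpha_i$ is the bucket of record $i$. Then $u(p)$ has the required product distribution.

For a choice of indices forming a block, call column $a$ *bad* if the corresponding records $u_i^a$ form a bad block. Call the table *sparse* if no such choice has more than $L$ bad columns. Let $N$ bound the number of records. Columns are independent, and $N\le2^\lambda$ and $B\le2^{\lambda/2}$ for large $\lambda$. So the table fails to be sparse with probability at most

$$N^{2n}B^L2^{-\lambda L}\le2^{2n\lambda-\lambda L/2}=2^{-\lambda}.$$

Fix a sparse table, and let $\bar u_i=(\chi_i,(u_i^a)_{a\in\mathbb F})$.

**Intermediate circuits.** For a string $Y$ and an index $j\le\kappa$, define a circuit $F_{Y,j}$ on the records $\bar u_i$. It rejects ill-formed inputs. Otherwise it proceeds as follows.

1. Compute the set $\mathcal L_\alpha$ of bad columns of each block, keeping at most $L$ of them.
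2. List all $p'$ with $C_{p'}(\alpha)\in\mathcal L_\alpha$ for at least $B/4$ buckets. Fact 3 applies because $B>64\kappa L$.
3. If some listed $p'$ has $f(p')=Y$ and $p'_j=1$, output $F$ evaluated on the records $u_i(p')$. Otherwise output $F^*$ evaluated on the traces.

By sparsity, step 1 discards nothing. Suppose $Y=f(p)$. By injectivity, only $p'=p$ can pass the test in step 3.

If $p_j=0$, the test never passes. Then $F_{Y,j}$ on $\bar u$ agrees with $F^*$ on the traces at every index tuple.

If $p_j=1$, then $F_{Y,j}$ on $\bar u$ agrees with $F$ on $u(p)$ at every index tuple. This is immediate when $p$ is listed. When it is not listed, fewer than $B/4$ blocks of $u(p)$ are bad, and Lemma 2 applies.

Fact 1 now gives

$$\big([F_{f(p),j}],([\bar u_i])_i\big)\approx_c\begin{cases}\big([F],([u_i(p)])_i\big)&\text{if }p_j=1,\\[2pt]\big([F^*],([\chi_i])_i\big)&\text{if }p_j=0.\end{cases}\tag{5}$$

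Since security holds against circuits, the negligible bound is uniform over tables, $p$ and $j$.

**Inversion.** Fix a distinguisher $\mathcal D$ and an inverse polynomial $\nu$. For $w\in\{0,1\}^\ell$, define

$$a_w(p)=\Pr\big[\mathcal D(w,[F],([u_i(p)])_i)=1\big],\qquad a_w^*=\Pr\big[\mathcal D(w,[F^*],([\chi_i])_i)=1\big].$$

Say that $w$ *exposes* $p$ if $|a_w(p)-a_w^*|>\nu$.

Consider the following inverter for $f$. Its advice consists of the table, the circuits, $w$, and $a_w^*$ to $\lambda$ bits. None of this depends on $p$. On input $Y$, for each $j$, it repeatedly seals $F_{Y,j}$ and $\bar u$ under fresh sealing keys. It thereby estimates the acceptance probability of $\mathcal D(w,\cdot)$ to within $\nu/4$, with failure probability at most $1/(2\kappa)$. It declares $p_j=1$ exactly when the estimate differs from $a_w^*$ by more than $\nu/2$.

By (5), this inverter recovers every $p$ exposed by $w$ with probability at least $1/2$. It has polynomial size, and $\kappa^{c_0}\ge\ell+\lambda$. So each $w$ exposes at most a $2^{1-\ell-\lambda}$ fraction of all $p$. A union bound shows that at most a $2^{1-\lambda}$ fraction of all $p$ are exposed by any $w$.

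For every other $p$, the gap is at most $\nu$ for all $w$, and in particular for $w=\mathsf{aux}(u(p))$. Averaging over $p$ and the table bounds the advantage of $\mathcal D$ by $\nu+3\cdot2^{-\lambda}$ for large $\lambda$. Since $\nu$ was an arbitrary inverse polynomial, the advantage is negligible. ∎

## E PROOF OF THEOREM 2

Fix $P$ and a good seed. Let $g$ be the more accurate of $g^*$ and $1-g^*$, with $g=\bot$ if $g^*=\bot$. By (2),

$$\mathrm{err}(g)=\frac{1-|\Delta_{g^*}|}2\le\mathrm{err}_{\mathsf A}(P)+\frac\beta2.$$

Except with negligible probability, all identifiers are distinct and all scores are regular.

**Learnability.** Each statement in this part holds except with negligible probability. Each pair of a bucket and a label receives $4n$ training encodings in expectation, and hence at least $n$. The server's choice of blocks depends only on types, buckets and labels. By Lemma 3, none of its blocks is bad. By Lemma 2, $F$ returns the same value as $F^*$.

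Suppose $|\Delta_{g^*}|\ge4\beta$. Apply Hoeffding's inequality, now without conditioning on the scores. In every block, $\hat\Delta_{g^*}$ is within $\beta$ of $\Delta_{g^*}$ and the noise contributes at most $\beta$. So every block supports $g^*$, and the token is released. Consequently, if no token is released, then $|\Delta_{g^*}|<4\beta$, and the constant model has error $1/2\le\mathrm{err}(g)+2\beta$.

If the token is released, the labeled prediction encodings determine the correct sign whenever $|\Delta_{g^*}|\ge\beta$. Otherwise a wrong sign costs at most $\beta$. Outputting $0$ on training encodings costs at most a further $\beta/2$. In all cases the error is at most

$$\mathrm{err}(g)+2\beta\le\mathrm{err}_{\mathsf A}(P)+\epsilon.$$

**Privacy.** We transform the left side of (1) in three steps.

*Step 1.* Condition on the token key, all types and labels, the traces of the training records, and the features and ciphertexts of the prediction encodings. The training records remain independent, and $\mathsf{aux}(S)$ is a function of them. Lemma 3 supplies the hypothesis of Lemma 4. We may therefore replace $[F]$ by $[F^*]$ and each $[u_i]$ by $[\chi_i]$. The rest of the view is fixed by the conditioning and serves as advice to the distinguisher.

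*Step 2.* The token key now enters only through $\mathsf{tok}(g^*)$ and the ciphertexts $E(x_i)$. Condition on $S$, the types and the traces, and replace these objects by the simulation of Fact 2 on the bits $g^*(x_i)\oplus e$. If $g^*=\bot$, apply Fact 2 to the constant hypothesis $0$ and discard its token.

*Step 3.* If $g=1-g^*$, replace every score $\psi$ by $K+1-\psi$. This preserves $|\hat\Delta_\psi|$ in every block, and hence every output of $F^*$. By Fact 1 the change is undetectable. By symmetry of the binomial distribution, the scores are now distributed as $g(x_i)+\mathrm{Bin}(K,1/2)$. The bits of Step 2 equal $g(x_i)\oplus e'$ for one uniform bit $e'$.

The resulting view can be generated from the values $g(x_i)$. The simulator draws the types, identifiers, buckets, binomial noise and $e'$. It simulates the token and the prediction ciphertexts, and then seals $F^*$ and the traces under a fresh key. If its input consists of abstentions, it uses the constant hypothesis as in Step 2 and seals the circuit that always outputs $\bot$. This proves (1).

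All parameters in Section 3.3, and the sizes of $F_{Y,j}$ and $\bar u_i$, are polynomial in the stated quantities and independent of $N$. ∎

## F PROOF OF COROLLARY 1

Bad seeds contribute at most $\delta$ to each bound. For a good seed we pass to the simulated view by (1).

**(a)** Take $\mathsf{aux}(S)=x_i$. In the simulation, the adversary's estimate depends on $x_i$ only through $(y_i,g(x_i))$. Replacing $g(x_i)$ by a uniform bit retains at least half of the success probability. Replacing it by $y_i$ loses at most $\mathrm{err}(g)$. Both modified estimates use only $y_i$ and independent randomness, so each succeeds with probability at most $p_0$. If $g=\bot$, the bound $p_0$ holds directly.

**(b)** Let $\mathsf{aux}$ output the challenge sample, averaging over its coins. The pair $(y,g(x))$ divides samples into at most four cells. Let the cells have probabilities $p_j$ and counts $N_j$ in $S$. Given the simulator's input, a member lies in cell $j$ with probability $N_j/N$, and a fresh sample does so with probability $p_j$. Within a cell, the two have the same law. The advantage is therefore at most

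$$\frac12\sum_j\mathbb E\left|\frac{N_j}N-p_j\right|\le\frac12\sum_j\sqrt{\frac{p_j}N}\le\frac1{\sqrt N}.\qquad∎$$
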